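\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator{\capa}{cap}
\newcommand{\D}{\mathbb{D}}

\title{A Sharp Weinstock Inequality for Planar Annular Domains and the Instability of Critical Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodriguez Qui\~nones showed that the annulus with radii $\epsilon_0\approx0.1467$ and $1$ is critical for the perimeter-normalized first Steklov eigenvalue. We prove that it is the unique global maximizer among all planar annular domains when the length of the hole is replaced, in the normalization, by $2\pi$ times its logarithmic capacity. For the usual normalization it is therefore optimal among all domains with a circular hole. In contrast, we show that no smooth planar domain other than a disk is a local maximizer for the usual normalization, and that no Lipschitz domain is optimal for a prescribed positive number of holes.
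\end{abstract}

\section{Introduction}

When one looks for a domain that optimizes an eigenvalue, a first variation often singles out a candidate. Deciding whether the candidate is optimal usually takes different tools. For the first Dirichlet eigenvalue, Faber and Krahn confirmed Rayleigh's candidate, the disk, by symmetrization. For the first nontrivial Neumann eigenvalue, Szeg\H{o} \cite{Sz} used conformal transplantation and Weinberger used radial trial functions (see \cite{Hen}).

Here we study the Steklov problem
\[
\Delta u=0\ \text{ in }\Omega,\qquad \partial_nu=\lambda u\ \text{ on }\partial\Omega .
\]
A \emph{domain} is a bounded connected open subset of $\mathbb R^2=\mathbb C$ with Lipschitz boundary. Its first nontrivial eigenvalue is
\begin{equation}\label{ray}
\lambda_1(\Omega)=\min\left\{\frac{\int_\Omega|\nabla U|^2dx}{\int_{\partial\Omega}|U|^2ds}:\ U\in H^1(\Omega;\mathbb C),\ U|_{\partial\Omega}\neq0,\ \int_{\partial\Omega}U\,ds=0\right\},
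\end{equation}
and we put $J(\Omega)=\lambda_1(\Omega)|\partial\Omega|$. A domain is \emph{annular} if it has two boundary components. We then write $\Omega=D\setminus K$, where $D$ is simply connected and the compact set $K$ is the hole.

Weinstock \cite{W} proved that $J\le2\pi$ for simply connected domains. This fails for the annuli $\Lambda_\epsilon=\{\epsilon<|z|<1\}$ with small $\epsilon$. The function $E(\epsilon)=J(\Lambda_\epsilon)$ has its maximum $E(\epsilon_0)\approx6.8064$ at $\epsilon_0\approx0.146721$. Following Girouard and Polterovich \cite{GP}, Rodriguez Qui\~nones \cite{RQ} considered the conjecture that $\Lambda_{\epsilon_0}$ maximizes $J$ among annular domains. His main theorem says that each $\Lambda_\epsilon$ is critical among the domains $\D\setminus K$ with $|\partial K|=2\pi\epsilon$, where $\D$ is the unit disk. Its corollary says that $\Lambda_{\epsilon_0}$ is critical without the length constraint. He left both the second variation and the global question open.

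Criticality of annuli under volume constraints is studied in \cite{SAK}. Ftouhi \cite{F} proved that the concentric position is the best one when both boundary components are circles. The conjecture itself turned out to be false. Building on the boundary homogenization of Bucur and Nahon \cite{BN}, Karpukhin and Lagac\'e \cite{KL} showed that the supremum of $J$ over annular domains is the value, about $4\pi/1.2$, that Fraser and Schoen \cite{FS} found for the critical catenoid. They also showed that no smooth annular domain attains it, and left the Lipschitz case open \cite[Corollary 1.3 and Remark 1.4]{KL}. Their domains oscillate on smaller and smaller scales, so they do not settle what happens along smooth deformations of $\Lambda_{\epsilon_0}$.

We show that $\Lambda_{\epsilon_0}$ does solve a global problem. Let $\capa K$ be the logarithmic capacity of $K$. Our main result, Theorem \ref{main}, states that every annular domain satisfies
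\begin{equation}\label{mainineq}
\lambda_1(D\setminus K)\,\bigl(|\partial D|+2\pi\capa K\bigr)\le E(\epsilon_0),
\end{equation}
with equality only for domains similar to $\Lambda_{\epsilon_0}$. No symmetry, convexity or closeness to an annulus is assumed. For a disk $K$ we have $2\pi\capa K=|\partial K|$, so the conjecture is true for all domains with a circular hole, whatever the outer boundary. Theorem \ref{round} states that, for every $\epsilon$, the annulus $\Lambda_\epsilon$ is the unique maximizer of $\lambda_1(\D\setminus K)$ among holes of capacity $\epsilon$. The two criticality statements of \cite{RQ} are first-order consequences of these theorems.

We also settle the local question, for any number of holes. By Theorem \ref{unstable}, every smooth domain other than a disk has a smooth deformation that increases $J$. Consequently, for any prescribed positive number of holes, the supremum of $J$ is not attained, even by a Lipschitz domain (Corollary \ref{nonexist}). Moreover, all the critical annuli of \cite{RQ} are saddle points in the class considered there (Proposition \ref{saddle}).

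Several ingredients are classical. We center trial functions by the method of Szeg\H{o}, Weinstock and Hersch \cite{Sz,W,Her}; see \cite{D} for other bounds on Steklov eigenvalues by conformal quantities. Correcting a trial function by a dipole is familiar from the theory of composites \cite{HS}. The trial function for Theorem \ref{round} is that of \cite{F}, written in a conformal coordinate. Theorem \ref{unstable} combines an infinitesimal form of the oscillations of \cite{BN} with the separation argument used for extremal metrics, as in \cite{FS}. The main new tool is Lemma \ref{key}, which lets us treat a hole of any shape as if it were round.

Section 2 collects the tools. In Section 3 we derive an estimate for all annular domains, deduce the global results, and then study second derivatives. Section 4 treats the oscillating holes of \cite{RQ} and lists what remains open.

\section{Conformal Maps and Trial Functions}

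\subsection{Round annuli}

Write $\sigma=\sigma(\epsilon)=\lambda_1(\Lambda_\epsilon)$. By separation of variables (see \cite{GP,F}), $\sigma$ is the root in $(0,1)$ of $(1-\epsilon)(1+\epsilon\sigma^2)=(1+\epsilon^2)\sigma$. Equivalently,
\begin{equation}\label{sigma}
\sigma=\frac{1-k\epsilon^2}{1+k\epsilon^2},\qquad k=\frac{1+\epsilon\sigma}{1-\epsilon\sigma}.
\end{equation}
The eigenspace is spanned by the real and imaginary parts of $z+k\epsilon^2/\bar z$.

Put $\vartheta=(1-\epsilon)/(1+\epsilon)$. The number $x=E(\epsilon)/2\pi=(1+\epsilon)\sigma$ is a zero of
\[
\Phi(\vartheta,x)=1+\tfrac14(1-\vartheta^2)x^2-\tfrac12(\vartheta+\vartheta^{-1})x .
\]
It is the only zero in $(0,2)$, since $\Phi(\vartheta,0)>0>\Phi(\vartheta,2)$. We have $\Phi(3/4,1.083)>0$, while $E$ tends to $2\pi$ and to $0$ at the ends of $(0,1)$. So $E$ attains its maximum at some $\epsilon_0\in(0,1)$, and
\begin{equation}\label{lower}
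E(\epsilon_0)>2\pi\cdot1.083 .
\end{equation}
The function $\Phi(\cdot,E(\epsilon_0)/2\pi)$ is nonpositive and strictly concave on $(0,1)$. It therefore has only one zero, and $\epsilon_0$ is unique.

\subsection{Capacity and arc length}

On the unit circle we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(d\theta/2\pi)$, and $U_n$ for the Fourier coefficients of $U$.

Let $K$ be a compact set bounded by a Lipschitz Jordan curve. There is a unique conformal map $f(\zeta)=r\zeta+a_0+a_1\zeta^{-1}+\cdots$, $r>0$, from $\{|\zeta|>1\}$ onto $\mathbb C\setminus K$, and $r=\capa K$. We use the following standard facts (see \cite{P}). The area theorem gives $|K|\le\pi r^2$. The map $f$ extends to a homeomorphism of the closures, $f'$ is in the Hardy class $H^1$, and $ds=|f'|\,d\theta$ on $\partial K$. Since $f'$ has no zeros and no term in $\zeta^{-1}$, we can write $f'=rh^2$, where
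\begin{equation}\label{h}
h=1+\sum_{n\ge2}h_{-n}\zeta^{-n}\in L^2,\qquad\text{and}\qquad
\int_{\partial K}|U|^2ds=2\pi r\,\|(U\circ f)\,h\|^2 .
\end{equation}
In particular $|\partial K|=2\pi r\|h\|^2\ge2\pi\capa K$, with equality only for disks.

For an annular domain $\Omega=D\setminus K$, scaled so that $\capa K=1$, we fix the following notation. The functions $f$ and $h$ are those of the hole, and $\zeta=f^{-1}$ is used as a coordinate on $\mathbb C\setminus K$. We set
\[
D'=\overline\D\cup\zeta(\Omega),\qquad C=\capa\overline D,\qquad R=\frac{|\partial D|}{2\pi},\qquad\epsilon=\frac1R .
\]
Thus $D'$ is a Jordan domain containing $\overline\D$. If $\xi$ is the inverse of the exterior map of $\overline D$, then $\zeta=C\xi+d_0+d_1\xi^{-1}+\cdots$ outside $D$. The area theorem gives
\begin{equation}\label{chain}
\pi<|D'|\le\pi C^2\le\pi R^2 .
\end{equation}

\begin{lemma}\label{center}
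Let $w:\overline\Omega\to\overline\D$ be continuous and injective, and let $v:\overline\Omega\to\mathbb C$ be continuous. For some $c\in\D$, the function $\frac{w+c}{1+\bar cw}+(1-|c|^2)v$ has mean zero on $\partial\Omega$.
\end{lemma}

\begin{proof}
As $c\to c_0\in\partial\D$, the function converges boundedly to $c_0$, except at one point at most. Its mean therefore extends to a continuous map $\overline\D\to\mathbb C$ that is the identity on $\partial\D$. Such a map has a zero.
\end{proof}

\begin{lemma}\label{rough}
\textup{(a)} If $\Gamma$ is a boundary component of a domain $\Omega$, then $\lambda_1(\Omega)|\Gamma|\le2\pi$. The inequality is strict if $\Gamma\ne\partial\Omega$.

\textup{(b)} If $\Omega=D\setminus K$ is annular, then $\lambda_1(\Omega)\capa K\le1/3$.
\end{lemma}

\begin{proof}
(a) This is Weinstock's argument. Let $w$ map the side of $\Gamma$ in the Riemann sphere that contains $\Omega$ conformally onto $\D$. By Lemma \ref{center} with $v=0$, we may assume that $w$ has mean zero on $\partial\Omega$. Its Dirichlet integral is $2|w(\Omega)|\le2\pi$. Also $\int_{\partial\Omega}|w|^2ds\ge|\Gamma|$, strictly if $\Gamma\ne\partial\Omega$.

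(b) Let $\capa K=1$, and let $c$ be the mean of $\zeta$ on $\partial\Omega$. Apply \eqref{h} to $K$ and to $\overline D$, keeping only the Fourier coefficient of index one. This gives $\int_{\partial\Omega}|\zeta-c|^2ds\ge2\pi(1+C^3)$. The Dirichlet integral of $\zeta$ is $2(|D'|-\pi)\le2\pi(C^2-1)$. Hence
\[
\lambda_1(\Omega)\le\frac{C^2-1}{C^3+1}=\frac{C-1}{C^2-C+1}\le\frac13 .\qedhere
\]
\end{proof}

\subsection{An inequality on the circle}

Because $h$ has no term in $\zeta^{-1}$, we have $\|Uh\|\ge\|U\|$ whenever $U=U_0+U_1\zeta$. This fails for general $U$, but the loss is controlled by the energy of the other Fourier modes.

\begin{lemma}\label{key}
Let $h$ be as in \eqref{h}, and let $0<\lambda\le1/3$ satisfy $\lambda\|h\|^2\le1$. Every smooth complex function $U$ on the unit circle satisfies
\[
\lambda\|Uh\|^2+\sum_{n\ne0,1}|n||U_n|^2\ge\lambda\bigl(|U_0|^2+|U_1|^2\bigr).
\]
\end{lemma}

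\begin{proof}
Put $P=U_0+U_1\zeta$, $W=U-P$, $W_+=\sum_{n\ge2}U_n\zeta^n$ and $g=h-1$. Then $Uh=P+Z$, where $Z=Pg+Wh$. The functions $Pg$ and $(W-W_+)h$ have only negative modes, and $W_+$ is orthogonal to $P$. Hence $\langle Z,P\rangle=\langle W_+g,P\rangle$. Pointwise we have $|Pg|\le|Z|+|W||h|$, so
\[
|\langle Z,P\rangle|\le\|W_+\|\|Z\|+\|W_+W\|\|h\| .
\]
Expanding $\|P+Z\|^2$ and completing the square in $\|Z\|$, we obtain
\begin{equation}\label{k1}
\|Uh\|^2\ge\|P\|^2-\|W_+\|^2-2\|h\|\|W_+W\| .
\end{equation}

Define weights $\omega_n=n-\frac13$ for $n\ge2$ and $\omega_{-n}=2n$ for $n\ge1$. Let
\[
\alpha=\sum_{n\ge2}\bigl(n-\tfrac13\bigr)|U_n|^2,\qquad\beta=\sum_{n\ge1}n|U_{-n}|^2,\qquad
S_N=\sum_{\substack{j+l=N\\ j\ge2,\ l\ne0,1}}\frac1{\omega_j\omega_l}.
\]
We claim that $S_N\le3/4$ for all $N\in\mathbb Z$. Splitting by the sign of $l$, we have $S_N=S_N^++S_N^-$, where
\[
S_N^+=\frac{2}{N-2/3}\sum_{j=2}^{N-2}\frac1{\omega_j},\qquad
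S_N^-=\sum_{i\ge\max(1,2-N)}\frac1{2i(N+i-1/3)},
\]
and $S_N^+=0$ for $N\le3$. If $N\le1$, then $j=N+i$ satisfies $i\ge j-1$ and $\omega_j\ge5j/6$. Thus
\[
S_N^-\le\frac35\sum_{j\ge2}\frac1{j(j-1)}=\frac35 .
\]
Since $S_N^-$ decreases for $N\ge1$, this proves the claim for $N\le3$. For $N\ge4$ we use
\[
S_N^-\le\sum_{i\ge1}\frac1{2i(i+N-1)}=\frac1{2(N-1)}\sum_{i=1}^{N-1}\frac1i .
\]
It gives $S_4\le\frac9{25}+\frac{11}{36}<\frac34$, $S_5\le\frac9{20}+\frac{25}{96}<\frac34$, and $S_N^-\le\frac{137}{600}<\frac14$ for $N\ge6$. Finally, $S_N^+\le\frac12$ is equivalent to $\sum_{j=2}^{N-2}\omega_j^{-1}\le\frac14(N-\frac23)$. This holds for $N=6$ because $\frac35+\frac38+\frac3{11}<\frac43$, and for larger $N$ because $\omega_j>4$ for $j\ge5$. The claim is proved.

By the Cauchy--Schwarz inequality,
\[
|(W_+W)_N|^2\le S_N\sum\omega_j\omega_l|U_j|^2|U_l|^2,
\]
where the sum has the same range as in $S_N$. Summing over $N$ gives
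\[
\|W_+W\|^2\le\tfrac34\alpha(\alpha+2\beta)\le\tfrac34(\alpha+\beta)^2 .
\]
The hypotheses imply $\lambda\|h\|\le\sqrt\lambda\le1/\sqrt3$. Therefore
\[
\lambda\|W_+\|^2+2\lambda\|h\|\|W_+W\|\le\tfrac13\|W_+\|^2+\alpha+\beta=\sum_{n\ne0,1}|n||U_n|^2,
\]
and the lemma follows from \eqref{k1}.
\end{proof}

\section{The normalized eigenvalue}

\subsection{An estimate for all annular domains}

Let $\Omega$ be annular with $\capa K=1$, and fix any $\lambda$ with $0<\lambda\le\lambda_1(\Omega)$. By Lemma \ref{rough}, $\lambda\le1/3$ and $\lambda\|h\|^2=\lambda|\partial K|/2\pi\le1$, so Lemma \ref{key} applies. Define $\kappa$, $m$ and $\tilde\lambda$ by
\begin{equation}\label{par}
\kappa=\frac{1+\lambda}{1-\lambda}\,\epsilon^2,\qquad m=\frac\kappa{1+\kappa},\qquad\frac1{\tilde\lambda}=\frac1\lambda+\frac\kappa{2(1-\lambda)} .
\end{equation}

Let $w=q\zeta+bq^2\zeta^2+\cdots$, with $q>0$ and $b\in\mathbb C$, be the conformal map of $D'$ onto $\D$ that fixes $0$. Its inverse is $(w-bw^2+\cdots)/q$, so $|D'|\ge\pi(1+2|b|^2)/q^2$. By \eqref{chain},
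\begin{equation}\label{y}
y:=q^2R^2\ge1+2|b|^2 .
\end{equation}
If $y=1$, then $\Omega$ is a round annulus. Indeed, in that case $C=R$, so $D$ is a disk. Also $|D'|=\pi/q^2$, so $w$ is linear and $D'=\{|\zeta|<R\}$. Then $f$ maps the exterior of a disk onto the exterior of a disk and fixes $\infty$, so it is affine. Hence $\Omega$ is a translate of $\{1<|z|<R\}$.

For $c\in\D$ put $p=1-|c|^2$ and $\mu=mp$. Our trial function is
\[
U=\frac{w+c}{1+\bar cw}+\mu\Bigl(\frac1{\bar w}-w\Bigr)=F+\overline G,\qquad
F=\frac{w+c}{1+\bar cw}-\mu w,\qquad G=\frac\mu w .
\]
We view it on $\overline\Omega$ through the coordinate $\zeta$. It is continuous there, and $|U|=1$ on $\partial D$. By Lemma \ref{center}, we can choose $c$ so that $U$ has mean zero on $\partial\Omega$.

Near the circle $|\zeta|=1$ we have
\[
F=c+(p-\mu)q\zeta+\sum_{n\ge2}F_n\zeta^n,\qquad G=\frac\mu{q\zeta}-\mu b+\sum_{n\ge1}G_n\zeta^n .
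\]
The Fourier coefficients of $U$ on this circle are therefore
\[
U_0=c-\mu\bar b,\qquad U_1=(p-\mu)q+\frac\mu q,\qquad U_n=F_n\ \ (n\ge2),\qquad U_{-n}=\overline{G_n}\ \ (n\ge1).
\]

We compute the Dirichlet integral in the $\zeta$-plane, where $|\nabla U|^2=2|F'|^2+2|G'|^2$. Changing variables to $w$ gives $\int_{D'}|F'|^2=\pi(1-2\mu p+\mu^2)$. Subtracting the integral over $\D$,
\[
\frac1\pi\int_{D'\setminus\overline\D}|F'|^2=1-2\mu p+\mu^2-(p-\mu)^2q^2-\sum_{n\ge2}n|F_n|^2 .
\]
The function $G$ maps $D'\setminus\overline\D$ injectively onto the region between the circle of radius $\mu$ and the negatively oriented curve $G(\partial\D)$. By the area formula,
\[
\frac1\pi\int_{D'\setminus\overline\D}|G'|^2=\frac{\mu^2}{q^2}-\sum_{n\ge1}n|G_n|^2-\mu^2 .
\]
Thus $U\in H^1(\Omega)$, and
\[
\frac1{2\pi}\int_\Omega|\nabla U|^2dx=1-2\mu p-(p-\mu)^2q^2+\frac{\mu^2}{q^2}-\sum_{n\ne0,1}|n||U_n|^2 .
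\]
By \eqref{ray} and \eqref{h}, this quantity is at least $\lambda R+\lambda\|Uh\|^2$. The last sum is exactly the one in Lemma \ref{key}, so
\begin{align}
\lambda R&\le1-2\mu p-(p-\mu)^2q^2+\frac{\mu^2}{q^2}-\lambda|U_1|^2-\lambda|U_0|^2\nonumber\\
&=1-p^2\Bigl[2m+2\lambda m(1-m)+(1+\lambda)(1-m)^2q^2-(1-\lambda)\frac{m^2}{q^2}\Bigr]-\lambda|c-mp\bar b|^2 .\label{mid}
\end{align}
By \eqref{par} we have $(1+\lambda)(1-m)=(1-\lambda)mR^2$. Hence the bracket equals
\[
2m+m(1-m)\bigl((1-\lambda)(y-1)+(1+\lambda)(1-y^{-1})\bigr).
\]
Finally, $|c|\le|c-mp\bar b|+mp|b|$ and $m/(1-m)=\kappa$. The Cauchy--Schwarz inequality and \eqref{y} give
\[
1-p=|c|^2\le\frac1{\tilde\lambda}\Bigl(\lambda|c-mp\bar b|^2+(1-\lambda)m(1-m)p^2(y-1)\Bigr).
\]
Inserting these two facts in \eqref{mid}, we arrive at the following estimate.

\begin{prop}\label{est}
Let $\Omega$ be annular with $\capa K=1$, and let $0<\lambda\le\lambda_1(\Omega)$. There are $p\in(0,1]$ and $y\ge1$ such that
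\begin{equation}\label{estimate}
\lambda R\le1-2mp^2-\tilde\lambda(1-p)-(1+\lambda)m(1-m)p^2(1-y^{-1}).
\end{equation}
Moreover, $y=1$ only if $\Omega$ is similar to $\Lambda_\epsilon$.
\end{prop}

\subsection{The annulus as a global maximizer}

We keep the normalization $\capa K=1$ and distinguish two ranges of $\epsilon=1/R$.

First let $\epsilon\le1/6$. Suppose that $\lambda_1(\Omega)\ge\epsilon\sigma(\epsilon)$, and take $\lambda=\epsilon\sigma(\epsilon)$. By \eqref{sigma}, $\kappa=k\epsilon^2$ and $\lambda R=1-2m$. Since $\lambda<1/6$, we have $k<7/5$ and $m<\kappa<7/180$. Therefore
\[
\frac{4m}{\tilde\lambda}=\frac{4k\epsilon}{1-\kappa}+\frac{2m\kappa}{1-\lambda}<\frac{168}{173}+\frac{12}5\Bigl(\frac7{180}\Bigr)^2<1 .
\]
Inequality \eqref{estimate} now reads
\[
(1-p)\bigl(\tilde\lambda-2m(1+p)\bigr)+(1+\lambda)m(1-m)p^2(1-y^{-1})\le0 .
\]
Both terms are nonnegative, so $y=1$ and $\Omega$ is similar to $\Lambda_\epsilon$. In scale-invariant form, this is the next statement.

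\begin{prop}\label{small}
Let $\Omega=D\setminus K$ be annular, and suppose that $\epsilon=2\pi\capa K/|\partial D|\le1/6$. Then $\lambda_1(\Omega)|\partial D|\le2\pi\sigma(\epsilon)$, with equality if and only if $\Omega$ is similar to $\Lambda_\epsilon$.
\end{prop}

Now let $\epsilon>1/6$, and put $x_*=1.083$. We claim that
\begin{equation}\label{large}
\lambda_1(\Omega)(R+1)<x_* .
\end{equation}
If not, we may take $\lambda=x_*/(R+1)$. Then $\lambda>x_*/7>0.154$, and $\lambda\le1/3$ by Lemma \ref{rough}. Since $\lambda R=x_*-\lambda$ and $\tilde\lambda\le\lambda$, Proposition \ref{est} gives
\begin{equation}\label{contra}
0.083\le(\lambda-\tilde\lambda)+(\tilde\lambda p-2mp^2)\le\frac{\lambda^2\kappa}{2(1-\lambda)}+\frac{\lambda^2}{8m}.
\end{equation}
Substituting $\epsilon=\lambda/(x_*-\lambda)$, the right side becomes
\[
\Psi(\lambda)=\frac{\lambda^4}{2(1-\lambda)\gamma(\lambda)}+\frac{\lambda^2+\gamma(\lambda)}8,\qquad
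\gamma(\lambda)=(x_*-\lambda)^2\,\frac{1-\lambda}{1+\lambda}.
\]
On $(0,1)$, $\gamma$ is a product of positive decreasing convex functions. The first term of $\Psi$, which equals $\frac12\lambda^4(1+\lambda)(1-\lambda)^{-2}(x_*-\lambda)^{-2}$, is a product of positive increasing convex functions. So $\Psi$ is convex, and it suffices to evaluate it at the ends of $[0.154,1/3]$:
\begin{align*}
0.632<\gamma(0.154)&<0.633, & \Psi(0.154)&<0.0006+0.0821<0.083,\\
0.281<\gamma(1/3)&<0.282, & \Psi(1/3)&<0.0330+0.0492<0.083 .
\end{align*}
This contradicts \eqref{contra} and proves \eqref{large}.

For $\epsilon>1/6$, inequalities \eqref{large} and \eqref{lower} show that \eqref{mainineq} holds strictly. For $\epsilon\le1/6$, Proposition \ref{small} bounds the left side of \eqref{mainineq} by $E(\epsilon)$, with equality only for domains similar to $\Lambda_\epsilon$. Since $\epsilon_0$ is the only maximum point of $E$, our main result follows.

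\begin{thm}\label{main}
Every annular domain $\Omega=D\setminus K$ satisfies
\[
\lambda_1(\Omega)\bigl(|\partial D|+2\pi\capa K\bigr)\le\lambda_1(\Lambda_{\epsilon_0})|\partial\Lambda_{\epsilon_0}|,
\]
with equality if and only if $\Omega$ is similar to $\Lambda_{\epsilon_0}$.
\end{thm}

\begin{corr}
Up to similarity, $\Lambda_{\epsilon_0}$ is the unique maximizer of $\lambda_1(\Omega)|\partial\Omega|$ among annular domains whose hole is a disk.
\end{corr}

When the outer boundary is a circle, as in \cite{RQ}, the restriction on $\epsilon$ in Proposition \ref{small} can be removed.

\begin{thm}\label{round}
Let $\epsilon\in(0,1)$, and let $\Omega=\D\setminus K$ be annular with $\capa K=\epsilon$. Then $\lambda_1(\Omega)\le\lambda_1(\Lambda_\epsilon)$, with equality if and only if $\Omega=\Lambda_\epsilon$.
\end{thm}

\begin{proof}
Scale so that $\capa K=1$ and $D=\{|z|<R\}$. Then $\xi=z/R$, and outside $D$ we have
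\[
\zeta=R\xi+\sum_{n\ge0}d_n\xi^{-n},\qquad\frac1\zeta=\frac1{R\xi}+\sum_{n\ge2}e_n\xi^{-n}.
\]
With $k$ from \eqref{sigma}, take $U=\zeta+k/\bar\zeta-c$, where $c$ makes the boundary mean zero. On $\partial K$ we have $U=(1+k)\zeta-c$. On $\partial D$ the coefficient of $\xi$ in $U$ is $R+k/R$. By \eqref{h},
\[
\frac1{2\pi}\int_{\partial\Omega}|U|^2ds\ge(1+k)^2+R(R+k/R)^2 .
\]
The area of $\zeta(\Omega)$ is at most $\pi(R^2-1)$. The image of $\Omega$ under $1/\zeta$ has area $\pi(1-R^{-2}-\sum n|e_n|^2)$. Hence
\[
\lambda_1(\Omega)\le\frac{R^2-1+k^2(1-R^{-2})}{(1+k)^2+R(R+k/R)^2}.
\]
The right side is the Rayleigh quotient of the first eigenfunction $z+k/\bar z$ of $\{1<|z|<R\}$. Equality forces all $e_n$ to vanish, that is, $\zeta=z$.
\end{proof}

\noindent\textbf{Remark.} Deform a round annulus by $x\mapsto x+tV(x)$, with $V$ smooth. The isoperimetric deficit of the hole $K_t$ is $O(t^2)$, so $|\partial K_t|-2\pi\capa K_t=O(t^2)$. Starting from $\Lambda_{\epsilon_0}$, Theorem \ref{main} gives $J(\Omega_t)\le J(\Lambda_{\epsilon_0})+O(t^2)$. Starting from $\Lambda_\epsilon$, with the outer circle fixed and the inner length fixed to first order, Theorem \ref{round} gives $\lambda_1(\Omega_t)\le\lambda_1(\Lambda_\epsilon)+O(t^2)$. In both cases the derivatives of the two eigenvalue branches cannot have the same strict sign. These are the criticality statements of \cite{RQ}.

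\subsection{Second derivatives of the normalized eigenvalue}

Now let $\Omega$ be a smooth domain with any number of holes, scaled so that $\lambda_1(\Omega)=1$. Functions are real in this subsection, and $\|\cdot\|$ denotes the $H^1(\Omega)$ norm. Let $\mathcal E$ be the eigenspace of $\lambda_1$, let $\tau$ be the unit tangent, and let $H$ be the curvature, so that $\partial_sn=H\tau$. We write $[\varphi]$ for $\varphi$ minus its mean on $\partial\Omega$.

Given smooth compactly supported vector fields $X,Y$, put $T_t=\mathrm{id}+tX+t^2Y$ and $\Omega_t=T_t(\Omega)$. Pulling back the integrals in \eqref{ray} leads to the form
\[
Q_t(u)=\int_\Omega|DT_t^{-\top}\nabla u|^2\det DT_t\,dx-\frac{|\partial\Omega|}{|\partial\Omega_t|}\int_{\partial\Omega}u^2|\partial_sT_t|\,ds,
\]
in which
\begin{equation}\label{jac}
|\partial_sT_t|=1+t\,\tau\cdot\partial_sX+t^2\bigl(\tau\cdot\partial_sY+\tfrac12(n\cdot\partial_sX)^2\bigr)+O(t^3).
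\end{equation}
In the norm of bounded quadratic forms on $H^1(\Omega)$,
\[
Q_t=Q_0+tB_X+t^2(B_Y+A_X)+O(t^3).
\]
Here $B_X$ is linear in $X$ and $A_X$ is quadratic in $X$, and both maps are bounded for the $C^1$ norm. On $\mathcal E$, integration by parts gives Hadamard's formula (see \cite{DKL,RQ}):
\begin{equation}\label{had}
B_X(u)=\int_{\partial\Omega}(X\cdot n)\bigl((\partial_su)^2-u^2-H[u^2]\bigr)ds,\qquad u\in\mathcal E .
\end{equation}
For a smooth function $a$ on $\partial\Omega$, let
\[
M_a(u)=-\int_{\partial\Omega}a^2[u^2]\,ds .
\]

\begin{lemma}\label{osc}
Suppose that $B_Y+M_a$ is positive definite on $\mathcal E$. Then there are $X$ and $\delta>0$ such that $J(\Omega_t)\ge J(\Omega)+\delta t^2$ for small $|t|$. The same holds if $T_t$ is changed by $O(t^3)$ in $C^1$.
\end{lemma}

\begin{proof}
Near a boundary component $\Gamma$, use arc length $s$ and signed distance $d$ as coordinates. Let $\chi$ be a cutoff equal to $1$ near $0$. For a large integer $N$ define
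\[
X_N=\frac{2a(s)}\nu\cos(\nu s)\,\chi(Nd)\,n(s),\qquad\nu=\frac{2\pi N}{|\Gamma|}.
\]
These fields are bounded in $C^1$ and supported in a set of area $O(1/N)$. On $\partial\Omega$ we have $\tau\cdot\partial_sX_N=O(1/N)$, while $\frac12(n\cdot\partial_sX_N)^2$ converges weakly to $a^2$. The space $\mathcal E$ is finite dimensional and consists of functions smooth on $\overline\Omega$. Using \eqref{jac}, we find numbers $\eta_N\to0$ such that
\begin{equation}\label{lim}
|B_{X_N}(u,v)|\le\eta_N\|u\|\|v\|\quad(u\in\mathcal E,\ v\in H^1(\Omega)),\qquad A_{X_N}|_{\mathcal E}\to M_a|_{\mathcal E}.
\end{equation}
The linear map $X\mapsto B_X|_{\mathcal E}$ has finite-dimensional range. Applying a fixed linear right inverse to $B_{X_N}|_{\mathcal E}$, we get fields $X_N'\to0$ in $C^1$ such that $B_{X_N-X_N'}|_{\mathcal E}=0$. The fields $X_N-X_N'$ still satisfy \eqref{lim}, with new $\eta_N\to0$.

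Let $\mathcal F\subset H^1(\Omega)$ consist of the functions orthogonal in $L^2(\partial\Omega)$ to the constants and to $\mathcal E$. By the spectral gap, $Q_0(v)\ge c_0\|v\|^2$ on $\mathcal F$ for some $c_0>0$. Take $X=X_N-X_N'$. For all large $N$ we have $(B_Y+A_X)(u)\ge c_1\|u\|^2$ on $\mathcal E$, with $c_1>0$ independent of $N$. Fix such an $N$ with $\eta_N^2<c_0c_1$. For $u\in\mathcal E$ and $v\in\mathcal F$ we have $Q_0(u,\cdot)=0$ and $B_X(u)=0$, so
\[
Q_t(u+v)\ge c_0\|v\|^2-2\eta_N|t|\|u\|\|v\|+c_1t^2\|u\|^2-O(|t|)\bigl(\|v\|^2+t^2\|u\|^2\bigr).
\]
For small $|t|$, it follows that $Q_t\ge c_2t^2\|\cdot\|^2$ on the hyperplane $\mathcal E\oplus\mathcal F$, with $c_2>0$. The max--min principle gives $\lambda_1(\Omega_t)\ge|\partial\Omega|/|\partial\Omega_t|+c_3t^2$ with $c_3>0$, as required. A change of $T_t$ by $O(t^3)$ changes $Q_t$ only by $O(t^3)$.
\end{proof}

Suppose now that no form $B_Y+M_a$ with $a>0$ is positive definite on $\mathcal E$. These forms make up a convex cone, because $M_a$ is linear in $a^2$. We separate it from the open cone of positive definite forms. This gives a nonzero linear functional that is nonnegative on positive forms and nonpositive on every $B_Y+M_a$. By the spectral theorem, the functional is $B\mapsto\sum_iB(u_i)$ for finitely many $u_i\in\mathcal E$, not all zero. Put $U=(u_i)$.

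Taking $Y=0$, we get $\int_{\partial\Omega}a^2[|U|^2]\,ds\ge0$ for all $a>0$. So $[|U|^2]$ is nonnegative with mean zero, and we may normalize $|U|=1$ on $\partial\Omega$. Letting $a\to0$ and using $\pm Y$, we get $\sum_iB_Y(u_i)=0$ for all $Y$. By \eqref{had}, $|\partial_sU|=1$.

Since $\partial_nU=U$, the subharmonic function $|\nabla U|^2$ equals $2$ on all of $\partial\Omega$. Its outer normal derivative is therefore nonnegative. On the boundary,
\[
D^2U(n,n)=-\partial_s^2U-HU,\qquad D^2U(n,\tau)=(1-H)\partial_sU,\qquad U\cdot\partial_s^2U=-1 .
\]
Hence
\[
0\le\partial_n|\nabla U|^2=2U\cdot D^2U(n,n)+2\partial_sU\cdot D^2U(n,\tau)=4(1-H).
\]
Integrating over the outer boundary component $\Gamma$, we obtain $2\pi=\int_\Gamma H\,ds\le|\Gamma|$. By Lemma \ref{rough}(a), this forces $\Gamma=\partial\Omega$ and $|\Gamma|=2\pi$. Then $H\equiv1$, and $\Omega$ is a disk. For every other domain Lemma \ref{osc} applies, which proves the following.

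\begin{thm}\label{unstable}
Let $\Omega$ be a smooth planar domain that is not a disk. There are smooth vector fields $X,Y$ and $\delta>0$ such that $\Omega_t=(\mathrm{id}+tX+t^2Y)(\Omega)$ satisfies $J(\Omega_t)\ge J(\Omega)+\delta t^2$ for small $|t|$. In particular, disks are the only smooth planar domains that locally maximize $J$ in the $C^\infty$ topology.
\end{thm}

To pass to Lipschitz domains we use three known results.
\begin{enumerate}
\item[(i)] Let $\Omega$ be a domain and $\rho$ a bounded positive weight on $\partial\Omega$. The first nontrivial eigenvalue for the condition $\partial_nu=\lambda\rho u$, multiplied by $\int_{\partial\Omega}\rho\,ds$, is a limit of values of $J$ on Lipschitz subdomains of the same topological type \cite[Theorem 1.5]{KL}.
\item[(ii)] Consider a vector-valued harmonic function of finite energy on a one-sided neighborhood of a circle. If it maps the circle into the unit sphere, and its weak normal derivative there is orthogonal to the sphere, then it is smooth up to the circle \cite{Sch,LP}.
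\item[(iii)] Let $f$ map $\D$, or its exterior with $\infty$ fixed, conformally onto one side of a Lipschitz Jordan curve. Then $\log|f'|$ is the Poisson integral of its boundary values (Lavrentiev; see \cite[Chapter 7]{P}).
\end{enumerate}

\begin{corr}\label{nonexist}
For every $\ell\ge2$, the supremum of $J$ over Lipschitz planar domains with $\ell$ boundary components is not attained.
\end{corr}

\begin{proof}
Let $\Omega$ be a maximizer with $\lambda_1(\Omega)=1$. By Theorem \ref{unstable}, it suffices to show that $\Omega$ is smooth.

By (i), no weight increases the normalized eigenvalue. For the weight $1+t^2a^2$, with $a$ bounded and measurable, the analogue of $Q_t$ is $Q_0+t^2M_a+O(t^4)$. The last step in the proof of Lemma \ref{osc} needs no smoothness, and shows that no $M_a$ is positive definite on $\mathcal E$. Separating as above, we find a vector $U$ of first eigenfunctions with $|U|=1$ almost everywhere on $\partial\Omega$. By the maximum principle, $|U|<1$ in $\Omega$.

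Let $\Gamma$ be a boundary component, and let $f$ be as in (iii) for the side of $\Gamma$ containing $\Omega$. On the unit circle, $\widetilde U=U\circ f$ satisfies $|\widetilde U|=1$ and, weakly, $\partial_n\widetilde U=|f'|\widetilde U$. By (ii), it is smooth up to the circle. Thus the boundary values $|f'|=\frac12\partial_n|\widetilde U|^2$ are smooth, and they are positive by Hopf's lemma. By (iii), $\log f'$ is smooth up to the circle. Hence $\Gamma$ is smooth.
\end{proof}

\section{Examples and Discussion}

\subsection{Oscillations of the inner circle}

We now apply Lemma \ref{osc} within the class of \cite{RQ}. Scale $\Lambda_\epsilon$ so that $\lambda_1=1$. Its inner radius is then $r=\epsilon\sigma(\epsilon)<1$. Take $a=1$ and $Y(x)=-x$ near the inner circle $\Gamma$, and let both vanish near the outer circle. On $\Gamma$ we have $Y\cdot n=r$ and $H=-1/r$, so \eqref{had} gives
\[
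(B_Y+M_a)(u)=r\int_\Gamma\bigl((\partial_su)^2-u^2\bigr)ds=\Bigl(\frac1r-r\Bigr)\int_\Gamma u^2ds>0,\qquad u\in\mathcal E\setminus\{0\}.
\]
The factor multiplying $X\cdot n$ in \eqref{had} has only the Fourier modes $0$ and $\pm2$. So $B_{X_N}|_{\mathcal E}=0$ for $N\ge3$, and no correction $X_N'$ is needed. The deformation in Lemma \ref{osc} then fixes the outer circle and moves the inner one to the polar graph
\[
|z|=r\Bigl(1-t^2-\frac{2t}N\cos N\theta\Bigr).
\]
For fixed $N$ and small $t$ this curve is convex. By \eqref{jac}, its length is $2\pi r+O(t^3)$. Dilating the hole by a factor $1+O(t^3)$ restores the length exactly, and Lemma \ref{osc} still applies. On the other hand, translating the round hole strictly lowers $\lambda_1$, by Theorem \ref{round} or \cite{F}. We have shown the following.

\begin{prop}\label{saddle}
For every $\epsilon\in(0,1)$, the annulus $\Lambda_\epsilon$ is neither a local maximizer nor a local minimizer of $J$ among the domains $\D\setminus K$ with $|\partial K|=2\pi\epsilon$. This holds in the $C^\infty$ topology, even if $K$ is required to be convex with real-analytic boundary.
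\end{prop}

The experiments in \cite[Section 4.3]{RQ} use curves of the same form and report values below $E(\epsilon_0)$. There is no conflict with Proposition \ref{saddle}. Their parameters come from a length formula in which the square root is omitted, and the resulting curves are longer than $2\pi\epsilon_0$.

\subsection{Discussion}

By Theorem \ref{main}, an annular domain can beat $\Lambda_{\epsilon_0}$ only through the excess length of its hole:
\[
J(\Omega)-J(\Lambda_{\epsilon_0})\le\lambda_1(\Omega)\bigl(|\partial K|-2\pi\capa K\bigr).
\]
Proposition \ref{saddle} shows that this excess already produces a gain at second order.

Two questions remain open. We have not proved Proposition \ref{small} for $\epsilon>1/6$ and a general outer boundary; Theorem \ref{main} needs only the weaker bound \eqref{large} in that range. We also do not know whether $\Lambda_{\epsilon_0}$ is the only critical annular domain for $J$, although by Theorem \ref{unstable} no smooth one is a local maximizer.

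\end{document}
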